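# Divergence of the Feedback Laws Obtained by Averaged Feedback Learning: Sharp Exponents for a Planar Linear-Quadratic Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Averaged Feedback Learning Scheme (AFLS) constructs a gradient feedback law by minimizing a finite horizon cost, averaged over a set of initial conditions. Kunisch and Vásquez-Varas gave conditions under which the resulting costs converge to the value function. We show that this cannot be improved to convergence, or even boundedness, of the feedback laws. The example is the linear-quadratic member of their planar test family, with exact dynamics and exact averaging. Fix a horizon $T\ge1$. Every smooth gradient feedback law whose averaged cost is within a small $\varepsilon$ of the finite horizon optimum has $L^1$ norm at least of order $\varepsilon^{-3/4}$, and this order is attained. With polynomials of degree $n$ the smallest possible $\varepsilon$ is $n^{-4/9}$, up to logarithmic factors. For polynomials with a mixed Sobolev penalty of weight $\alpha_n\to0$ and horizons $T_n\to\infty$, the costs always converge. However, the $L^1$ norms of the learned feedback laws tend to infinity if $T_n$ is below a small multiple of $\log\min\{n,1/\alpha_n\}$. The feedback laws converge locally uniformly on the set of initial conditions if $T_n$ is above a large multiple of this quantity and the penalty has order at least three.

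**Key words.** optimal feedback control, learning approach, horizon truncation, lower bounds, polynomial approximation, scaling laws

**AMS subject classifications.** 49N35, 49N10, 93B52, 68Q32, 41A17

## 1. Introduction

Solving the Hamilton-Jacobi-Bellman equation on a grid yields optimal feedback laws only in low dimensions. This has motivated learning methods, in which a parametrized feedback law is either fitted to precomputed optimal controls or chosen to minimize the closed loop cost. A numerical comparison of the two is given in [13]. For infinite horizon problems the second approach was developed in [10, 11]. Kunisch and Vásquez-Varas [9] named it the *Averaged Feedback Learning Scheme* (AFLS).

The convergence results for such schemes that we know of concern costs and trajectories. Weak convergence of the states and controls issuing from a finite training set is proved in [10, Theorem 2]. In [9, Theorem 4.1] the closed loop costs are shown to converge to the value function in $L^1$, under a hypothesis which by [8] admits non-smooth value functions. Averaged cost estimates for time-dependent policies in discrete time were obtained recently in [1]. These results leave open what happens to the feedback law itself, as a function of the state. For regression over the whole domain, the proof of [9, Theorem 4.2] gives uniform convergence of the feedback laws, and [9, Remark 4.3] relates regression to AFLS through their optimality conditions. One may therefore expect the AFLS feedback laws to converge too, at least if the value function is smooth.

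In the present work we show that they need not. We use the test problem of [9] with the obstacle switched off. Its value function is a quadratic polynomial and thus belongs to the ansatz space. Nevertheless, if the ansatz is rich compared with the horizon, the global minimizers of AFLS have feedback laws whose $L^1$ norms tend to infinity, while their costs converge. We determine the sharp exponent $3/4$ relating this blow-up to the accuracy, and the sharp exponent $4/9$ relating the accuracy to the polynomial degree. We also show that a horizon of logarithmic length is necessary and, for sufficiently strong penalties, sufficient to avoid the blow-up.

The cause is the truncation of the horizon. On a finite horizon the optimal control depends on the elapsed time. An autonomous feedback law can imitate it by sorting the trajectories into thin lanes according to their initial radius. A gradient feedback law can do so only if its potential differs from lane to lane, and this forces large gradients between the lanes.

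The idea that a memoryless controller can store information in its environment is not ours. It appears in [12], and agents which use their own position as a clock were observed in [2]. The pairing of a layered construction with an ansatz-free lower bound follows the study of microstructure by Kohn and Müller [6]. To our knowledge, the divergence of AFLS and the two exponents are new.

The control problem is stated in Section 2 and the learning method in Section 3. Section 4 contains the main results and the proofs of the lower bounds. The construction which gives the upper bounds is carried out in Section 5. Section 6 concludes, and the Appendix contains two auxiliary lemmas.

## 2. Control problem

We consider
$$
\min_{u\in L^2((0,\infty);\mathbb R^2)}\ \frac12\int_0^\infty\big(|y|^2+|u|^2\big)\,dt,\qquad y'=u,\quad y(0)=y_0\in\mathbb R^2. \tag{2.1}
$$
This is the obstacle problem of [9, Section 5] with $\gamma=0$ and $\beta=1$. Its value function is $V(y)=\frac12|y|^2$. We write $u_v=-\nabla v$, so that the optimal feedback law is $u_V(y)=-y$.

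Let $B_r$ be the open disc of radius $r$ about the origin. We fix an open set $\omega$ of initial conditions and an open bounded rectangle $\Omega$, with sides parallel to the axes, such that
$$
\overline{B_1}\subset\omega\subset B_R,\qquad \overline{B_{R+1}}\subset\Omega .
$$
The set $\omega=(-5,5)\times(-2,2)$ used in [9] is an example. All horizons satisfy $T\ge1$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ depend only on $\omega$, $R$, $\Omega$ and the Sobolev norm chosen in Remark 3.3. In particular they do not depend on $T$. Polar coordinates are denoted by $(r,\varphi)$.

A function $v\in C^2(\Omega)$ is called *$T$-admissible* if for every $y_0\in\omega$ the solution of $y'=u_v(y)$, $y(0)=y_0$, exists on $[0,T]$ and stays in $\Omega$. For polynomials we only require that it stays in $\overline\Omega$. The cost of the feedback law is
$$
\mathcal V_T(y_0,u_v)=\frac12\int_0^T\big(|y|^2+|y'|^2\big)\,dt .
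$$
Set
$$
\kappa(t)=\tanh(T-t),\qquad \kappa_0=\tanh T\in(\tfrac34,1),\qquad \xi=y'+\kappa y,\qquad \eta(y_0)=\|\xi\|_{L^2(0,T)} .
$$
Since $\kappa'=\kappa^2-1$, we have $|y|^2+|y'|^2+(\kappa|y|^2)'=|\xi|^2$. Hence
$$
\mathcal V_T(y_0,u_v)=V_T(y_0)+\tfrac12\eta(y_0)^2,\qquad V_T(y_0)=\tfrac12\kappa_0|y_0|^2. \tag{2.2}
$$
The same identity holds for open loop controls, so $V_T$ is the value function for the horizon $T$. We call $\eta(y_0)$ the *defect* of $y_0$, and we define the *excess*
$$
E_T(v)=\int_\omega\big(\mathcal V_T(y_0,u_v)-V_T(y_0)\big)\,dy_0=\frac12\int_\omega\eta^2\,dy_0 .
$$
From $0\le V-V_T\le e^{-2T}|y|^2$ and $\mathcal V_T(\cdot,u_V)\le V$ we obtain
$$
\|\mathcal V_T(\cdot,u_v)-V\|_{L^1(\omega)}\le E_T(v)+Ce^{-2T},\qquad E_T(V)\le Ce^{-2T}. \tag{2.3}
$$

## 3. The method for the construction of feedback laws

We recall the framework of [9]. A *setting* consists of a finite dimensional space $\Theta$, a parametrization $v:\Theta\to C^2(\Omega)$, a continuous coercive penalty $\mathcal P\ge0$, and a weight $\alpha>0$. Let $\mathcal O_T$ be the set of parameters for which the trajectories starting in $\omega$ stay in a compact subset of $\Omega$ up to time $T$.

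**Method 3.1** (AFLS, [9, Method 3.6]). *Solve*
$$
\min_{\theta\in\overline{\mathcal O_T}}\ \frac1{|\omega|}\int_\omega\mathcal V_T(y_0,u_{v(\theta)})\,dy_0+\alpha\mathcal P(\theta).
$$

The objective is understood to be $+\infty$ if $v(\theta)$ is not $T$-admissible. By (2.2), the method minimizes $E_T(v(\theta))+|\omega|\alpha\mathcal P(\theta)$. Sequences of settings are subject to the following requirement.

**Hypothesis 3.2** ([9, Hypothesis 3.10]). *For every $g\in C^1(\Omega)$ there are $\theta_j\in\Theta_j$ and positive weights $\alpha_j\to0$ with $v_j(\theta_j)\to g$ in $C^1_{loc}(\Omega)$ and $\alpha_j\mathcal P_j(\theta_j)\to0$.*

For problem (2.1) the other assumption of [9, Theorem 4.1] holds for any increasing horizons $T_n\to\infty$, with $V$ itself as the approximating sequence. That theorem then provides a subsequence of settings, and weights $\alpha_n$, for which the solutions $\theta_n^*$ and the functions $v_n^*=v_{j_n}(\theta_n^*)$ satisfy
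$$
\mathcal V_{T_n}(\cdot,u_{v_n^*})\to V\ \text{ in }L^1(\omega),\qquad \alpha_n\mathcal P_{j_n}(\theta_n^*)\to0. \tag{3.1}
$$

**Remark 3.3.** The *polynomial setting* of [9, Remark 3.2] uses the space $\mathbb P_n$ of polynomials of degree at most $n\ge2$ in each variable. The penalty is
$$
\mathcal P(v)=\frac12\|v\|_{H^k_{mix}(\Omega)}^2=\frac12\sum_{0\le i,j\le k}\|\partial_1^i\partial_2^jv\|^2_{L^2(\Omega)},
$$
where any fixed equivalent norm may be used instead. We identify parameters with polynomials. Here $V\in\mathcal O_T$, the elements of $\overline{\mathcal O_T}$ are $T$-admissible, and the objective is continuous and coercive on this set. Thus Method 3.1 has a solution.

## 4. Divergence analysis

We state the main results first. Theorem 4.1(a) does not depend on any ansatz.

**Theorem 4.1.** *There are $c,C>0$ such that the following holds for $T\ge1$ and $0<\varepsilon\le ce^{-4T}$.*

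*(a) Every $T$-admissible $v$ with $E_T(v)\le\varepsilon$ satisfies $\|u_v\|_{L^1(\omega)}\ge c\,e^{-5T}\varepsilon^{-3/4}$.*

*(b) There is a $T$-admissible polynomial $v$ with $E_T(v)\le\varepsilon$ and $\|u_v\|_{L^1(\omega)}\le C\,T^{3/2}\varepsilon^{-3/4}$.*

**Corollary 4.2.** *Let a sequence of settings satisfy Hypothesis 3.2, and let $1\le T_n\to\infty$. Then there are a subsequence of settings and weights $\alpha_n>0$ such that every sequence of solutions of Method 3.1 satisfies both (3.1) and $\|u_{v_n^*}\|_{L^1(\omega)}\to\infty$.*

For polynomials the smallest excess can be determined up to logarithmic factors.

**Theorem 4.3.** *For every $T\ge1$ there are $n_T$ and $C_T$ such that for $n\ge n_T$*
$$
n^{-4/9}(\log n)^{-10}\ \le\ \inf\{E_T(v):\ v\in\mathbb P_n\text{ is $T$-admissible}\}\ \le\ C_T\,n^{-4/9}\log n .
$$

The last result identifies the order of the horizon at which the behavior of AFLS changes.

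**Theorem 4.4.** *Let $v_n^*$ solve Method 3.1 in the polynomial setting with degree $n$, order $k\ge0$, horizon $T_n\ge1$ and weight $\alpha_n>0$, where $\alpha_n\to0$. Set $m_n=\min\{n,\alpha_n^{-1/(8k+1)}\}$. Then*
$$
\|\mathcal V_{T_n}(\cdot,u_{v_n^*})-V\|_{L^1(\omega)}\le C(e^{-2T_n}+\alpha_n).
$$

*(a) If $T_n\le\frac1{20}\log m_n$ for all large $n$, then for all large $n$*
$$
\|u_{v_n^*}\|_{L^1(\omega)}\ \ge\ c\,e^{-6T_n}\,\frac{m_n^{1/3}}{\log m_n}\ \ge\ c\,\frac{m_n^{1/30}}{\log m_n}.
$$

*(b) If $k\ge3$ and $T_n\ge(4k+1)\log m_n$ for all large $n$, then $u_{v_n^*}\to u_V$ locally uniformly in $\omega$.*

For example, take $T_n=1$, the horizon used in the experiments of [9], and $\alpha_n\le n^{-8k-1}$. Then the $L^1$ norm of the learned feedback law is at least $c\,n^{1/3}/\log n$ for large $n$.

We prepare the proofs by studying trajectories with small defect. Fix $T$ and a $T$-admissible $v$. Let $b=|y_0|\in(\frac34,1]$ and $\eta=\eta(y_0)\le\frac1{100}$. With $q(t)=\cosh(T-t)/\cosh T$, variation of constants in $y'=-\kappa y+\xi$ gives
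$$
|y(t)-q(t)y_0|\le\eta\sqrt t. \tag{4.1}
$$
Since $q(1)\le1/\cosh1<0.65$, the trajectory reaches the circle $|y|=\frac34$ at a first time $t_*<1$. We call $\Gamma=y([0,t_*])$ a *track* with initial radius $b$ and defect $\eta$. A track is a simple arc, because $v$ decreases strictly along it. If two tracks meet, then by uniqueness one of them is a final piece of the other.

A radius $r\in(\frac34,b)$ is *regular* for $\Gamma$ if $\Gamma$ meets the circle $|y|=r$ exactly once, transversally, at a point $\Gamma(r)$ where $|\partial_\varphi v|\le1$. Let $G_b$ be a primitive of $r\mapsto(r^2-b^2\cosh^{-2}T)^{1/2}$.

**Lemma 4.5.** *Every track has the following properties.*

*(a) Each $y\in\Gamma$ satisfies $|y|\le b+\eta^2$, and the angle between $y$ and $y_0$ is at most $C\eta\,(b-|y|+2\eta^2)^{1/2}$.*

*(b) The radii in $(\frac34,b)$ which are not regular have measure at most $C\eta^2$.*

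*(c) The oscillation of $v(y)-G_b(|y|)$ on $\Gamma$ is at most $C\eta$.*

*Proof.* On $[0,t_*]$ we have $q\ge0.74$ by (4.1). Therefore $\kappa\ge\kappa q=(q^2-\cosh^{-2}T)^{1/2}\ge\frac13$, and
$$
|y|'\le-\tfrac14+|\xi|. \tag{4.2}
$$
The right-hand side is at most $|\xi|^2$, so $|y|\le b+\eta^2$. Moreover
$$
|y(t)|\le b-\tfrac t4+\eta\sqrt t\le b-\tfrac t8+2\eta^2 .
$$
Inserting the resulting bound for $t$ into (4.1) proves (a).

Let $Z=\{t\le t_*:|\xi(t)|\ge\frac18\}$. On $Z$ we have $\big||y|'\big|\le2+|\xi|\le C|\xi|^2$. Hence the image of $Z$ under $t\mapsto|y(t)|$ has measure at most $C\eta^2$. For $r$ outside this image, (4.2) gives $|y|'\le-\frac18$ whenever $|y|=r$, so there is exactly one crossing. At this crossing $|\partial_\varphi v|=|y^\perp\cdot\xi|\le1$. This proves (b).

Finally, set $\bar r=qb$. Then $\frac d{dt}v(y)=-|y'|^2$ and $\frac d{dt}G_b(\bar r)=-|q'y_0|^2$. By (4.1), the function $y'-q'y_0=\xi-\kappa(y-qy_0)$ has norm at most $2\eta$ in $L^2(0,t_*)$. Thus $v(y)-G_b(\bar r)$ has oscillation at most $C\eta$. Since $\big||y|-\bar r\big|\le\eta$, (c) follows. ∎

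Let $\mu>0$ and let $\Gamma,\tilde\Gamma$ be two tracks. A radius $r$ is *$\mu$-separating* if it is regular for both tracks and $|v(\Gamma(r))-v(\tilde\Gamma(r))|>\mu$.

**Lemma 4.6.** *There is $C_1\ge1$ such that, if $b\ne\tilde b$, the radii in $(\frac34,\min\{b,\tilde b\})$ which are not $\mu$-separating have measure at most*
$$
C_1e^{2T}\,\frac{\mu+\eta+\tilde\eta}{|b-\tilde b|}.
$$
*If a $\mu$-separating radius exists, then the two tracks are disjoint.*

*Proof.* The function $G=G_b-G_{\tilde b}$ is monotone, with $|G'|\ge\frac34e^{-2T}|b-\tilde b|$ on $[\frac34,1]$. By Lemma 4.5(c) there is a number $a$ such that
$$
v(\Gamma(r))-v(\tilde\Gamma(r))=G(r)+a+O(\eta+\tilde\eta)
$$
at all radii which are regular for both tracks. Together with Lemma 4.5(b), this gives the estimate. If the tracks meet, then one contains the other, and $\Gamma(r)=\tilde\Gamma(r)$ at every such radius. ∎

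We shall use some elementary facts of plane topology. Consider a finite family of at least two pairwise disjoint tracks, with initial radii at least $s>\frac34$. We order it cyclically by the end points on $|y|=\frac34$. The pieces of the tracks after their last visits to $|y|=s$ are disjoint cross-cuts of the annulus $\{\frac34<|y|<s\}$. They meet both boundary circles in the same cyclic order. They divide the annulus into *sectors*, one between each two consecutive tracks. If $r<s$ is regular for consecutive tracks $\Gamma,\tilde\Gamma$, then the open counterclockwise arc of $|y|=r$ from $\Gamma(r)$ to $\tilde\Gamma(r)$ lies in their sector.

The next lemma shows that tracks with different initial radii are finely interlaced.

**Lemma 4.7.** *There are $C_2,\tau_0,c>0$ with the following property. Let $\varepsilon>0$, $E_T(v)\le\varepsilon$, $\bar\eta=C_2\sqrt\varepsilon$, and*
$$
300\,C_1e^{2T}\bar\eta\le\tau\le\tau_0 .
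$$
*Then there is a family of at least $c\tau^{-5/2}$ pairwise disjoint tracks, with defects at most $\bar\eta$ and initial radii in $[0.9,1]$, in which the initial radii of consecutive tracks differ by at least $\tau$.*

*Proof.* Take $\tau_0\le\frac1{100}$ small. Choose $M\in\mathbb N$ such that $h=\pi/(2M)$ lies between $C_3\tau^{3/2}$ and $2C_3\tau^{3/2}$, where $C_3$ is fixed below. Set
$$
I_i=[1-(2i+1)\tau,\,1-2i\tau],\qquad J_l=[2lh,\,(2l+1)h].
$$
For $0\le l<M$ and $i\ge0$ with $(4i+3)\tau\le0.1$, consider the pair of polar cells $I_{2i}\times J_{2l}$ and $I_{2i+1}\times J_{2l+1}$. There are at least $c/(\tau h)$ such pairs, and each cell has area at least $0.9\,\tau h$. The points with defect larger than $\bar\eta$ have measure at most $2/C_2^2$. Hence, for large $C_2$, at least half of the pairs contain a point with defect at most $\bar\eta$ in each of their two cells. For every such pair we select the tracks of two such points. This gives at least $c\tau^{-5/2}$ tracks.

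Two selected tracks whose initial radii lie in different intervals $I_i$ satisfy $|b-\tilde b|\ge\tau$. By Lemma 4.6 with $\mu=\bar\eta$, their non-separating radii have measure at most $\frac1{100}$. Hence they are disjoint.

Now fix $i$, put $s=1-(4i+3)\tau$, and consider the selected tracks with initial radius in $I_{2i}\cup I_{2i+1}\subset[s,s+3\tau]$. By Lemma 4.5(a), the polar angle of the last point on $|y|=s$ differs from the initial angle by at most
$$
C\bar\eta\,(3\tau+2\bar\eta^2)^{1/2}<h/2,
$$
provided that $C_3$ is large. These last points are therefore distinct and have the same cyclic order as the initial angles. Consequently these tracks are disjoint as well, and in the cyclic order their initial radii alternate between $I_{2i}$ and $I_{2i+1}$.

It follows that two tracks with initial radii in the same interval are never consecutive in the whole family. ∎

*Proof of Theorem 4.1.* Part (b) is Proposition 5.1 below with $\tau=c\sqrt\varepsilon/T$.

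For (a) we apply Lemma 4.7 with $\tau=300\,C_1e^{2T}\bar\eta$. This is possible since $\varepsilon\le ce^{-4T}$. By Lemma 4.6, the $\bar\eta$-separating radii of two consecutive tracks fill a subset of $(0.75,0.9)$ of measure at least $0.14$. At each such radius, the integral of $|\nabla v|$ over the arc between the two tracks is at least $\bar\eta$. The sectors are disjoint and contained in $\omega$. Therefore
$$
\|\nabla v\|_{L^1(\omega)}\ge c\,\tau^{-5/2}\bar\eta\ge c\,e^{-5T}\varepsilon^{-3/4}.\qquad ∎
$$

*Proof of Corollary 4.2.* Let $\varepsilon_n=c\,e^{-8T_n}/n$ with $c$ small. Proposition 5.1 gives a polynomial $g_n$ with $E_{T_n}(g_n)\le\varepsilon_n/2$ whose trajectories stay in $\overline{B_{R+1}}$. We apply Hypothesis 3.2 to $g_n$. By Gronwall's inequality, the trajectories and controls generated by $v_j(\theta_j)$ converge to those generated by $g_n$, uniformly on $[0,T_n]\times\omega$. Thus for a sufficiently large index $j=j_n>j_{n-1}$ we have $\theta_j\in\mathcal O_{T_n}$ and
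$$
E_{T_n}(v_j(\theta_j))+|\omega|\,\alpha_n\mathcal P_j(\theta_j)\le\varepsilon_n ,
$$
where $\alpha_n$ denotes the corresponding weight. Every solution of Method 3.1 satisfies the same inequality. Now (2.3) gives (3.1), and Theorem 4.1(a) gives $\|u_{v_n^*}\|_{L^1(\omega)}\ge cn^{3/4}$. ∎

*Proof of Theorem 4.3.* In this proof the constants may depend on $T$, and $n$ is large. The upper bound is Proposition 5.1 with $\tau^{9/2}=Cn^{-1}\log^2n$.

For the lower bound, suppose that $v\in\mathbb P_n$ satisfies $E_T(v)\le\varepsilon:=n^{-4/9}(\log n)^{-10}$. We shall show that a polynomial must leave room between separated tracks, and that new separated tracks start in this room. Repeating the argument produces too many tracks.

Set
$$
K=\lceil\log n\rceil,\qquad L=20K^2,\qquad \nu=\frac1{20L},\qquad \mu=\frac2n,\qquad \hat\eta=\frac{e^{-2T}\nu^2}{6C_1K},
$$
and $s_j=0.9-2j\nu$ for $0\le j\le L$, so that $s_L=0.8$. A *family of level $j$* is a family of pairwise disjoint tracks such that:

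- all initial radii are at least $s_j$, and all defects are at most $\hat\eta$;
- for any two consecutive tracks, the radii in $(\frac34,\min\{b,\tilde b\})$ which are not $\mu$-separating have measure at most $\nu/(2K)$.

*Step 1: level $0$.* With $\bar\eta=C_2\sqrt\varepsilon$ we have $\mu\le\bar\eta\le\hat\eta$. We apply Lemma 4.7 with $\tau=6C_1e^{2T}K\bar\eta/\nu\le CK^3\sqrt\varepsilon$. By Lemma 4.6, the result is a family of level $0$. Its cardinality satisfies
$$
N_0\ge cK^{-15/2}\varepsilon^{-5/4}. \tag{4.3}
$$

*Step 2: the sectors cannot be too thin.* Consider a family of level $j$ with $N\ge N_0$ tracks. We group its sectors in $\{\frac34<|y|<s_j\}$ into $\lfloor N/K\rfloor$ disjoint *blocks* of $K$ consecutive sectors. Let $\mathcal R_j=\{s_j-2\nu<|y|<s_j-\nu\}$. We claim that
$$
|\text{block}\cap\mathcal R_j|\ge\frac{\nu}{4n}\quad\text{for every block.} \tag{4.4}
$$

The radii in $(s_j-2\nu,s_j-\nu)$ which are $\mu$-separating for all $K$ pairs of the block have measure at least $\nu/2$. Fix such a radius $r$. It suffices to show that the block occupies an angle of at least $1/n$ on $|y|=r$.

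Suppose that it does not, and consider
$$
\psi(\varphi)=(\partial_\varphi v(r,\varphi))^2-4 .
$$
At the crossing points of the tracks we have $\psi\le-3$. Across each of the $K$ sectors, $v$ changes by more than $2/n$ over an angle less than $1/n$, so $\psi>0$ somewhere in it. Thus $\psi$ has $K$ distinct zeros in an interval of length less than $1/n$.

Now $\psi$ is a trigonometric polynomial of degree at most $4n$, and $|\psi|\le Cn^{12}$ by Lemma A.1(a) on $\overline{B_1}$. Bernstein's inequality [3, Chapter 4] gives $|\psi^{(K)}|\le Cn^{12}(4n)^K$. By the remainder formula for interpolation at the $K$ zeros, we obtain on this interval
$$
|\psi|\le Cn^{12}\,\frac{4^K}{K!}<3 .
$$
This contradicts $\psi\le-3$ at the crossing points and proves (4.4). Since $|\mathcal R_j|\le2\pi\nu$, we also obtain
$$
N\le CKn. \tag{4.5}
$$

*Step 3: from level $j<L$ to level $j+1$.* The points with defect larger than $\hat\eta$ have measure at most $2\varepsilon/\hat\eta^2$. By (4.4), the number of blocks which contain no point of $\mathcal R_j$ with defect at most $\hat\eta$ is at most
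$$
\frac{8n\varepsilon}{\hat\eta^2\nu}\le CK^{12}n\varepsilon .
$$
By (4.3), the ratio of this number to $N_0/K$ is at most $CK^{41/2}n\varepsilon^{9/4}\le C(\log n)^{-2}$. Hence at least $N/(2K)$ blocks do contain such a point. From each of them we add the track of one such point to the family.

The initial radius of a new track differs by at least $\nu$ from that of every old track. By Lemma 4.6 and the choice of $\hat\eta$, the non-separating radii of a new and an old track have measure at most $\nu/(2K)$. In particular the two are disjoint. By Lemma 4.5(a), a new track stays in $|y|<s_j$. It therefore stays in the sector in which it starts, and ends between the two old tracks bounding that sector. Different new tracks lie in different sectors, so they are disjoint and are not consecutive. The enlarged family thus has level $j+1$ and at least $(1+\frac1{2K})N$ members.

After $L$ steps we have at least $(1+\frac1{2K})^{20K^2}\ge e^{5K}\ge n^5$ tracks. This contradicts (4.5). ∎

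*Proof of Theorem 4.4.* We write $T=T_n$ and $m=m_n$, and note that $m\to\infty$. Comparison with $V$ and (2.3) yield
$$
E_T(v_n^*)+|\omega|\,\alpha_n\mathcal P(v_n^*)\le C(e^{-2T}+\alpha_n). \tag{4.6}
$$
Together with (2.3), this proves the first assertion.

(a) Define $\tau$ by $\tau^{9/2}=C'e^Tm^{-1}\log^2m$, with $C'$ a large constant. Since $e^T\le m^{1/20}$, we have $\tau\le m^{-1/5}$ for large $n$, and hence $T\tau=o(e^{-2T})$. Proposition 5.1 therefore gives a polynomial $v\in\mathcal O_T$ of degree at most $m\le n$, with $E_T(v)\le CT^2\tau^2$ and $|v|\le C$ on $\Omega$.

Markov's inequality [3, Chapter 4] states that $\|\partial_ip\|_{L^\infty(\Omega)}\le Cm^2\|p\|_{L^\infty(\Omega)}$ for polynomials $p$ of degree at most $m$. It follows that
$$
\alpha_n\mathcal P(v)\le C\alpha_nm^{8k}\le C/m\le C\tau^2 .
$$
By optimality, $E_T(v_n^*)\le CT^2\tau^2=o(e^{-4T})$. Theorem 4.1(a) now gives
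$$
\|u_{v_n^*}\|_{L^1(\omega)}\ge c\,e^{-5T}(T\tau)^{-3/2}\ge c\,T^{-3/2}e^{-16T/3}\,m^{1/3}(\log m)^{-2/3},
$$
which implies the claim.

(b) Here $T\to\infty$, so $\kappa_0\to1$ and $E_T(v_n^*)\to0$. Consider first the indices with $\alpha_n\ge e^{-2T}$. For these, (4.6) bounds $v_n^*$ in $H^k_{mix}(\Omega)$, which is embedded in $W^{2,\infty}(\Omega)$ because $k\ge3$. Thus Lemma A.1(b) applies.

For the remaining large indices we have $\alpha_n<e^{-2T}\le m^{-8k-2}$, which forces $m=n$. Then (4.6) gives $E_T(v_n^*)\le Cn^{-26}$, and Lemma A.1(a) applies. In both cases $\nabla v_n^*-\kappa_0y\to0$ uniformly on every closed disc in $\omega$. ∎

**Remark 4.8.** In the same polynomial setting, the regression method [9, Method 3.8] satisfies $\|u_{v_n^*}-u_V\|^2_{L^2(\Omega)}\le C\alpha_n$, as comparison with $V$ shows. In the situation of Theorem 4.4(a), the $L^1$ distance between the feedback laws of the two methods thus tends to infinity.

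**Remark 4.9.** The divergence matters once the feedback law is sampled. If the control is held constant for a fixed time $\Delta>0$, the first step alone costs at least $\frac\Delta2|u_v(y_0)|^2$. Its average over $\omega$ is at least $\frac\Delta2|\omega|^{-2}\|u_v\|^2_{L^1(\omega)}$. For the feedback laws in Corollary 4.2 and Theorem 4.4(a), the averaged cost of this implementation therefore tends to infinity.

**Remark 4.10.** Corollary 4.2 holds in every even dimension $d$, with $L^\infty(\omega)$ in place of $L^1(\omega)$ for the feedback laws, if $\overline{B_1}\subset\omega\subset B_R$ and $\Omega\supset[-R-1,R+1]^d$. Indeed, the cost splits over pairs of coordinates. Summing the polynomials of Proposition 5.1 over these pairs makes $E_T$ arbitrarily small.

On the other hand, Lemmas 4.5 and 4.6 hold in any dimension once the condition on $\partial_\varphi v$ is dropped. If $E_T(v)\le\varepsilon\le ce^{-4T}$, there is $y_0$ with $0.9<|y_0|<1$ such that both $y_0$ and $0.9\,y_0$ have defect at most $C\sqrt\varepsilon$. Their tracks have a $\mu$-separating radius with $\mu=ce^{-2T}$. By Lemma 4.5(a), the two crossing points are at most $C\sqrt\varepsilon$ apart. Hence $\|u_v\|_{L^\infty(\omega)}\ge ce^{-2T}\varepsilon^{-1/2}$, and the proof of the corollary applies.

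## 5. Feedback laws which record the initial radius

In this section we construct the polynomials used above.

**Proposition 5.1.** *Let $T\ge1$ and $0<\tau\le ce^{-2T}$. There is a polynomial $v$ of total degree at most $Ce^T\tau^{-9/2}\log^2(1/\tau)$ such that $\overline{B_{R+1}}$ is forward invariant for $y'=u_v(y)$, and*
$$
E_T(v)\le\frac12\int_{B_R}\eta^2\,dy_0\le CT^2\tau^2,\qquad \|u_v\|_{L^1(\omega)}\le C\tau^{-3/2},\qquad \|v\|_{L^\infty(\Omega)}\le C .
$$

The idea is as follows. Within time $\tau$, a trajectory is swept through an angle of at most $h$ into a lane which records its initial radius up to an error of order $\tau$. This error costs $\tau^2$ and the sweeping costs $h^2/\tau$. With degree $n$, the lanes occupy an area of about $1/(n\tau h)$, and the initial points in this area are given up. The three terms balance for $h=\tau^{3/2}$ and $n=\tau^{-9/2}$.

*Proof. Step 1: a discontinuous potential.* Set
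$$
\sigma=\tau^{1/2},\qquad h=\tau^{3/2},\qquad A=\tau^{7/2},\qquad J=\lfloor R/\tau\rfloor,\qquad H=\sum_{j=1}^J\frac1j .
$$
After decreasing $\tau$ by a bounded factor, we may assume that $\pi/h\in\mathbb N$. For $j\ge0$ let $r_j=j\tau$, $\rho_j=r_j/\cosh T$, and
$$
g_j(r)=\min\Big\{\kappa_0r,\ \sqrt{(r^2-\rho_j^2)^+}\Big\},\qquad F_j(r)=\tfrac12\kappa_0r_j^2+\int_{r_j}^rg_j(s)\,ds .
$$
The function $g_j$ equals $\kappa_0r$ for $r\ge r_j$ and equals the square root for $r\le r_j$. It is nondecreasing and $\frac12$-Hölder continuous on $[0,R+2]$, uniformly in $j$ and $T$.

For $1\le j\le J$ let $w_j=A/(jH)$. For $0\le j\le J$ let $a_j=w_{j+1}+\dots+w_J$, so that $a_J=0$ and $a_0=A$. *Lane $j$* is the angular interval $[a_j,a_{j-1})$. It has width $w_j$, and we denote its midpoint by $\varphi_j$. Put
$$
\Phi=\tfrac12\kappa_0r^2+\sigma r^2\varphi,\qquad \Psi_j=F_j(r)+\sigma r^2\max\{\varphi,\varphi_j\}.
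$$
For $0\le\varphi\le h$ and $r<R+2$ define
$$
v_0=\begin{cases}\Psi_j&\text{if $\varphi$ lies in lane $j$ and } r<r_{j+1},\\ \Phi&\text{otherwise.}\end{cases}
$$
We extend $v_0$ evenly and $2h$-periodically in $\varphi$, and by zero outside $B_{R+2}$. Directly from the definitions, $v_0=\Psi_j$ on the open set $U_j=U_j^1\cup U_j^2$, where
$$
U_j^1=\{r_j<r<R+2,\ \varphi_j<\varphi<h\},\qquad U_j^2=\{0<r<r_{j+1},\ a_j<\varphi<a_{j-1}\}.
$$

The function $v_0$ is bounded, and so is its gradient away from its jumps. Inside $B_{R+2}$ the jumps lie on $O(1/(\tau h))$ rays and arcs which bound the lanes. Since $F_j(r_{j+1})=F_{j+1}(r_{j+1})$, we have
$$
|F_j-F_{j+1}|\le\int_0^{R+2}|g_j-g_{j+1}|\,dr\le\int_{\rho_j}^{\rho_{j+1}}\!\!\int_\rho^{R+2}\frac{\rho\,dr\,d\rho}{\sqrt{r^2-\rho^2}}\le C\tau .
$$
Hence each of these jumps has size $O(\tau+\sigma A)=O(\tau)$. The total variation of $v_0$ is therefore at most $C/h$.

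*Step 2: the polynomial.* Let $\delta=e^{-T}A\tau/(64H)$, and let $v=Q*v_0$ with the kernel $Q$ of Lemma A.2. That lemma gives the asserted bounds for the degree, for $\|v\|_{L^\infty(\Omega)}$ and for $\|u_v\|_{L^1(\omega)}$. Since $Q$ is radial, $v$ has the same symmetries as $v_0$.

Near $|y|=R+1$ the function $v_0$ is the Lipschitz extension of $\Phi$ described above. By (A.1), $\partial_rv=\kappa_0(R+1)+O(\sigma)>0$ on this circle, so $\overline{B_{R+1}}$ is forward invariant. Moreover $\int_0^T|y'|^2dt=v(y_0)-v(y(T))\le C$. By (2.2),
$$
\eta(y_0)^2\le CT\qquad\text{for all }y_0\in B_R. \tag{5.1}
$$

Next we compute the closed loop dynamics at points $y$ which satisfy
$$
\overline{B(y,\delta)}\subset U_j,\qquad r>\rho_j/2. \tag{5.2}
$$
Write $w=w_j$. Then $\delta/r\le w/32$, so the polar angles in $\overline{B(y,\delta)}$ differ from $\varphi$ by less than $w/16$. We have
$$
\partial_r\Psi_j=g_j(r)+O(\tau^2),\qquad \partial_\varphi\Psi_j=\sigma r^2\mathbf 1_{\{\varphi>\varphi_j\}},\qquad |\nabla\Psi_j(z)|\le C|z| .
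$$
For $z\in B(y,\delta)$ the radial unit vectors at $z$ and $y$ differ by at most $2\delta/|z|$. Also $|g_j(|z|)-g_j(r)|\le C\sqrt\delta\le C\tau^2$. Thus (A.1) gives, for $r'=-\partial_rv$ and $\varphi'=-r^{-2}\partial_\varphi v$,
$$
r'=-g_j(r)+O(\tau^2),\qquad \varphi'=-\sigma\chi\,(1+O(w))+O(w^2). \tag{5.3}
$$
Here $\chi=\chi(y)\in[0,1]$ is the mass of $Q(y-\cdot)$ on the part of $B(y,\delta)$ with polar angle larger than $\varphi_j$. In particular $\chi=1$ if $\varphi\ge\varphi_j+w/16$, and $\chi=0$ if $\varphi\le\varphi_j-w/16$.

*Step 3: good initial points.* By symmetry we may assume that $y_0\in B_R$ has polar coordinates $(b,\phi)$ with $0\le\phi\le h$. Set $t^*=\phi/\sigma\le\tau$ and $r^*=be^{-\kappa_0t^*}$. We call $y_0$ *good* if
$$
2A\le\phi\le h-A,\qquad r^*>\tau,\qquad \operatorname{dist}(r^*,\tau\mathbb Z)\ge C_4\tau^3,
$$
where $C_4$ is a large constant. For each $\phi$ the map $b\mapsto r^*$ is linear with slope in $[\frac12,1]$, and $A/h=\tau^2$. Hence the points of $B_R$ which are not good have measure $O(\tau^2)$. In view of (5.1), it remains to prove that $\eta(y_0)^2\le CT^2\tau^2$ for good points.

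Let $y_0$ be good, and let $j\in\{1,\dots,J\}$ be such that $r_j<r^*<r_{j+1}$. Define $t_0>t^*$ by $be^{-\kappa_0t_0}=r_j$, and set
$$
\bar r(t)=\begin{cases}be^{-\kappa_0t},&t\le t_0,\\ \rho_j\cosh(T-t+t_0),&t\ge t_0,\end{cases}\qquad \bar\varphi(t)=\max\{\phi-\sigma t,\ \varphi_j\}.
$$
On $[0,T]$ we have $\bar r'=-g_j(\bar r)$ and $\bar r\ge\rho_j$. We claim that, as long as (5.2) holds along the trajectory,
$$
|r-\bar r|\le C\tau^2t,\qquad |\varphi-\bar\varphi|\le w/4, \tag{5.4}
$$
with $C$ independent of $C_4$.

The first bound follows from (5.3), because $g_j$ is nondecreasing. For the second, note that $\varphi'=-\sigma(1+O(w))$ until $\varphi$ reaches $\varphi_j+w/16$. Up to that time $|\varphi-(\phi-\sigma t)|\le Cwh\le w/16$. Afterwards $\varphi$ cannot exceed this level. Below $\varphi_j-w/16$ its speed is $O(w^2)$, so $\varphi\ge\varphi_j-w/16-CTw^2\ge\varphi_j-w/8$. Meanwhile $\bar\varphi$ stays in $[\varphi_j,\varphi_j+w/8]$. This proves (5.4).

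Conversely, if (5.3) holds before time $t$ and (5.4) holds up to time $t$, then (5.2) holds at time $t$. Indeed, $r\ge\rho_j-CT\tau^2>\rho_j/2$, since $\rho_j\ge\tau e^{-T}$. The polar angles in $\overline{B(y(t),\delta)}$ differ from $\bar\varphi(t)$ by less than $w/2\le A/2$. We distinguish three cases, in which $C_4$ is taken large.

- If $t\le t^*-2\tau^3$, then $2A\le\bar\varphi\le h-A$. The radii in the ball are at least $r^*-C\tau^3>r_j$. The ball lies in $U_j^1$.
- If $t^*-2\tau^3\le t\le t^*$, the radii in the ball are within $C\tau^3$ of $r^*$. The ball lies in $\{r_j<r<r_{j+1},\ a_j<\varphi<h\}\subset U_j$.
- If $t\ge t^*$, then $\bar\varphi=\varphi_j$. By (5.3) we have $r'<0$ whenever $r\ge r_j$. The radii in the ball are thus at most $r^*+C\tau^3<r_{j+1}$, and the ball lies in $U_j^2$.

The first case includes $t=0$, and (5.2) is an open condition. By continuation, (5.2)–(5.4) hold on all of $[0,T]$.

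*Step 4: the defect of a good point.* In polar coordinates,
$$
\eta(y_0)^2=\int_0^T\big((r'+\kappa r)^2+r^2\varphi'^2\big)\,dt .
$$
By (5.3), $|\varphi'|\le2\sigma$ and $\varphi'\le Cw^2$. Therefore
$$
\int_0^T\varphi'^2\,dt\le2\sigma\,(h+CTw^2)\le C\tau^2 .
$$
Next, $\bar r'(t)=-\kappa\big((t-t_0)^+\big)\bar r(t)$, and $\kappa$ is $1$-Lipschitz. Since $b-r_j\le C\tau$ and $b\le4r_j$, it follows that
$$
|\bar r'+\kappa\bar r|\le t_0b\le\frac{b\,(b-r_j)}{\kappa_0r_j}\le C\tau .
$$
Finally, (5.3), (5.4) and the Hölder continuity of $g_j$ give $|r'-\bar r'|+|r-\bar r|\le C\tau\sqrt T$. Hence $|r'+\kappa r|\le C\tau\sqrt T$, and $\eta(y_0)^2\le CT^2\tau^2$. ∎

## 6. Conclusions

The convergence of the costs proved in [9] does not extend to the feedback laws, even when the value function belongs to the ansatz space. For problem (2.1), every sufficiently accurate minimizer of the truncated cost has a large feedback law. The exponents $3/4$ and $4/9$ which quantify this are sharp. In the polynomial setting with $k\ge3$, a horizon of order $\log\min\{n,1/\alpha_n\}$ separates divergence from convergence. The horizon should therefore not be chosen independently of the ansatz and the penalty.

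The results are asymptotic, and they concern the method with exact integrals and exact dynamics, as analyzed in [9]. We do not claim that the effect is visible at the degrees and time steps of the experiments reported there. The constants in Theorem 4.4 and the logarithmic factors in Theorem 4.3 have not been optimized. The sharp exponents in higher dimensions and the case $\gamma>0$ remain open. It would also be of interest to study AFLS with the semiconcavity preserving parametrizations of [7].

## Appendix A. Auxiliary results

**Lemma A.1.** *Let $D\subset\omega$ be a closed disc. For a $T$-admissible $v$ set $M=\max_{y\in D}|\nabla v(y)-\kappa_0y|$.*

*(a) If $v\in\mathbb P_n$, then $\min\{M,M^3\}\le C_D\,n^6E_T(v)$, where $C_D$ is independent of $T$ and $n$.*

*(b) Along any sequence of pairs $(T,v)$ with $\|\nabla^2v\|_{L^\infty(D)}$ bounded and $E_T(v)\to0$, we have $M\to0$.*

*Proof.* Assume that $M>0$. Let $\Lambda>0$ be a Lipschitz constant of $\zeta=\nabla v-\kappa_0y$ on $D$, and let $s=\min\{\frac12\operatorname{rad}D,\ M/(8\Lambda)\}$. There is a disc $B(z,2s)\subset D$ whose closure contains a maximum point of $|\zeta|$. On this disc $|\zeta|\ge M/2$ and $|\nabla v|\le M+R$.

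A trajectory starting in $B(z,s)$ stays in $B(z,2s)$ up to the time
$$
t_1=\min\Big\{\frac s{M+R},\ \frac M{4R}\Big\}\le1 .
$$
During this time $|\xi|\ge M/2-Rt\ge M/4$. Hence
$$
E_T(v)\ge\frac{\pi}{32}\,s^2M^2t_1 .
$$
This proves (b). For (a) we use Kellogg's inequality [5]: a polynomial $p$ of total degree $N$ satisfies $\max_D|\nabla p|\le N^2\max_D|p|/\operatorname{rad}D$. We may thus take $\Lambda=C_Dn^2M$, so that $s\ge c_Dn^{-2}$, and (a) follows. ∎

The next kernel is a standard Chebyshev construction. For the general theory of such fast decreasing polynomials see [4].

**Lemma A.2.** *For small $\delta>0$ there is a radial polynomial $Q\ge0$ of degree at most $C\delta^{-1}\log(1/\delta)$, with $\int_{B_\delta}Q\,dz=1$, which has the following property. Let $v_0$ have bounded variation, vanish outside $B_{R+2}$, and satisfy $|v_0|\le C$. Then $v=Q*v_0$ is a polynomial of at most the same degree, and*
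$$
\|v\|_{L^\infty(\Omega)}\le C,\qquad \|\nabla v\|_{L^1(\Omega)}\le C\,|Dv_0|(\mathbb R^2).
$$
*If $y\in\Omega$ and $v_0$ is Lipschitz continuous near $\overline{B(y,\delta)}$, then for $\mathcal D=\nabla$ and for $\mathcal D=\partial_\varphi$*
$$
\mathcal Dv(y)=\int_{B(y,\delta)}Q(y-z)\,\mathcal Dv_0(z)\,dz+O(\delta^2). \tag{A.1}
$$

*Proof.* Choose $d_0\ge1$ with $\Omega-B_{R+2}\subset B_{d_0}$. Let $P_m$ be the Chebyshev polynomial of degree $m$, and put
$$
Q(z)=Z^{-1}P_m\Big(1+\frac{\delta^2-|z|^2}{d_0^2}\Big)^2,
$$
where $Z$ normalizes the integral over $B_\delta$. For $x\ge0$ we have $P_m(1+x)\ge\frac12(1+\sqrt{2x})^m$. Integration over $B_{\delta/2}$ gives $Z\ge c\delta^2(1+\delta/d_0)^{2m}$. On $[0,1]$ we have $|P_m|\le1$ and $|P_m'|\le m^2$. The choice $m=\lceil C\delta^{-1}\log(1/\delta)\rceil$ therefore ensures that
$$
Q+|\nabla Q|\le\delta^2\qquad\text{for }\delta\le|z|\le d_0 .
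$$
In particular $\|Q\|_{L^1(B_{d_0})}\le C$, which gives the two norm estimates.

In the formula $\nabla v=\nabla Q*v_0$, the complement of $B(y,\delta)$ contributes $O(\delta^2)$. Integration by parts on $B(y,\delta)$ produces a boundary term $O(\delta^3)$ and gives (A.1) for $\mathcal D=\nabla$.

Finally, $\partial_\varphi v(y)=y^\perp\cdot\nabla v(y)$. Since $Q$ is radial, integration over circles about $y$ shows that
$$
\int_{B(y,\delta)}Q(y-z)\,(y-z)^\perp\cdot\nabla v_0(z)\,dz=0 .
$$
We may thus replace $y^\perp$ by $z^\perp$ under the integral, which gives (A.1) for $\mathcal D=\partial_\varphi$. ∎
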